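# Boosting with the Modified Huber Loss Can Be Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the consistency of early-stopped AdaBoost extends to other smooth convex losses when the step size is unrestricted. It does not extend to the modified Huber loss. We construct a base class of finite VC-dimension and a distribution with Bayes risk $L^\star>0$ for which a finite combination of base classifiers minimizes the expected loss. Nevertheless, boosting with the best classifier and step size at every iteration has risk at least $5L^\star/4$ at each of its first $n^{1-o(1)}$ iterations, almost surely for all large sample sizes $n$. Run on the distribution itself, it never gets below this level.

**Keywords:** boosting, consistency, modified Huber loss, line search

## 1. Introduction

Boosting builds a linear combination of base classifiers by greedily decreasing a convex loss. Jiang (2004), Zhang and Yu (2005) and Bickel et al. (2006) proved consistency results under restrictions on the distribution or on the step sizes. Bartlett and Traskin (2007) removed these restrictions for the exponential and quadratic losses: if the base class has finite VC-dimension and a sufficiently rich span, then stopping after $n^{1-\varepsilon}$ iterations is consistent. The statistical half of their proof applies to general losses, but the algorithmic half needs curvature. They warned that flat regions of the loss might cause trouble and asked for an extension to other losses.

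Later work also relies on curvature. Mukherjee et al. (2013) obtained polynomial rates for the exponential loss. Telgarsky (2012) obtained rates on a fixed sample for a family of strictly convex losses. Telgarsky (2013) proved consistency for the logistic and similar losses, choosing base classifiers by the gradient and returning the iterate with least training error. On noisy data his proof uses a positive lower bound for the second derivative on a compact interval. These results leave open whether smoothness and calibration alone suffice.

We show that they do not. Our loss is the modified Huber loss, or Huberized hinge loss (Zhang, 2004). It is convex, Lipschitz and classification calibrated, and its derivative is Lipschitz. Our main result (Theorem 1) gives one base class and one distribution, satisfying the assumptions of Bartlett and Traskin, on which their procedure with exact minimization has risk at least $5L^\star/4$ at *every* iteration up to $n^{1-o(1)}$. Thus their stopping rule fails for every $\varepsilon$, and selecting the best of these iterates does not help. By contrast, the modified quadratic loss, which up to scaling differs from ours only at margins below $-1$, is consistent under the same assumptions whenever $L^\star>0$ (Proposition 10).

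Two earlier negative results are related. Long and Servedio (2010) showed that label noise defeats convex potential boosters. In their example the minimizer of the loss over the span is a bad classifier, whereas in ours it is a Bayes classifier that the algorithm fails to approach. Livshits (2003) showed that greedy approximation with exact minimization can fail to converge in a smooth Banach space. Our setting has a prescribed loss, directions that take values $\pm1$ and form a VC class, and a random sample.

## 2. Notation

Let $(X,Y)\sim\mathcal P$ with $Y\in\{-1,1\}$. We write $L(f)$ for the probability of error of the classifier that predicts $1$ exactly where $f>0$, and $L^\star$ for the Bayes risk. The modified Huber loss is

$$
\varphi(z)=\begin{cases}-z,&z\le-1,\\ (1-z)^2/4,&-1\le z\le1,\\ 0,&z\ge1,\end{cases}
\qquad w(z)=-\varphi'(z).
$$

Let $R(f)=\mathrm E\varphi(Yf(X))$, let $R^\star$ be its infimum over measurable functions, and let $R_n$ be its empirical version for $n$ i.i.d. observations. The base class $\mathcal H$ consists of $\pm1$-valued functions and is closed under negation. Boosting starts from $f_0=0$ and sets

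$$
f_t=f_{t-1}+\alpha_th_t,\qquad (\alpha_t,h_t)\in\arg\min_{\alpha\ge0,\ h\in\mathcal H}R_n(f_{t-1}+\alpha h).\tag{1}
$$

This is the procedure of Bartlett and Traskin with $\gamma=1$, and it is a permitted run for each of their $\gamma\in(0,1]$. Population boosting uses $R$ in place of $R_n$.

We specify $\mathcal P$ by normalizing a finite measure $\mu$. We let $\mu_n$ be the empirical measure scaled to the same total mass, and in the proofs we measure empirical loss with $\mu_n$.

A classifier *raises* $x$ if $h(x)=1$ and *lowers* it otherwise. Its *gain* is the largest decrease in empirical loss available along it. The *height* of $x$ is $f(x)-1$, and its *depth* is $1-f(x)$. A point with label $1$ and mass $p$ has *weight* $w(f(x))$ and exerts the *force* $pw(f(x))$. At depth $z\in[0,2]$ it has force $pz/2$ and loss $pz^2/4$.

## 3. Inconsistency of the Boosting Procedure

**Theorem 1** *For the modified Huber loss there are a countable base class $\mathcal H$ of finite VC-dimension and a distribution $\mathcal P$ with $L^\star>0$ such that the following hold, however ties in (1) are broken.*

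*a. Some finite linear combination $f^\star$ of base classifiers has $R(f^\star)=R^\star$.*

*b. Almost surely, for all sufficiently large $n$,*
$$
L(f_t)\ge\tfrac54L^\star\quad\text{for every }t\le n\exp\!\big(-(\ln n)^{4/5}\big).
$$

*c. Population boosting has $L(f_t)\ge\frac54L^\star$ for every $t$.*

Here is the idea. Consider a set on which $\mathbf P(Y=1\mid X)=2/3$. The conditional loss has slope $-2/3$ at $f=-3$ and slope $1/3$ at $f=3$, and no curvature at either value. If $f=-3$ on a finely scattered third of the set and $f=3$ on the rest, then the gradient almost cancels along every base classifier. We make the algorithm replace this pattern by finer and finer ones.

The replacement is done in small steps, so that points moving toward the optimal value almost pay for points moving away from it. A set of misclassified points, the *engine*, pays the difference. Classifiers that would repair the pattern have a larger slope than the scheduled classifier. However, they lower either a point of height almost zero, which stops their line search at once, or a heavy misclassified set, an *anchor*.

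A sample can support this schedule for about $\sqrt n$ iterations. Shortly before that point, the absence of a rare set from the sample diverts the algorithm into a zigzag that lasts for $n^{1-o(1)}$ iterations.

### 3.1 The Schedule

We choose a large integer $j_0$, then a small $\zeta>0$, then a small $\kappa>0$. For $j\ge j_0$ put
$$
s_j=2^{j_0-j},\qquad N_j=3^{j^2},\qquad K_j=206N_j .
$$

The schedule begins with three opening classifiers $h^1,h^2,h^3$, each with nominal step size $1$. Levels $j=j_0,j_0+1,\dots$ follow. Level $j$ consists of $h_{j,k}$ for $k=-1,0,\dots,K_j$, with nominal step $s_j/2$ for $k\le0$ and $s_j$ otherwise. *Node* $(j,k)$ is the moment after $h_{j,k}$ is used. *Round* $m\ge1$ consists of steps $2m-1$ and $2m$.

Nominal quantities are those computed with nominal steps. Let $D$ be the sum of the nominal steps through the current one. Let $D_j$ be its value at the end of level $j$, with $D_{j_0-1}=3$.

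There are also unscheduled classifiers. We list $\bar h_j,q_j,q_j'$ immediately after $h_{j,K_j}$, and we list $h^\infty$ after all the others. Words such as "before" and "through" refer to this order. The classifier $\bar h_j$ equals $h_{j,K_j}$ except where we say otherwise.

Put $\xi(D)=\max\{2,D/\ln^3D\}$ and
$$
\tau(x)=\frac1x\Big(1+\frac1{\ln x}\Big)+C_03^{-x}\quad(x\ge5),
$$
with $\tau(x)=\tau(5)$ for $x<5$. Fix the absolute constant $C_0$ so that

$$
\tau\big(D/2+\xi(D)\big)-2\tau(D)\ge\frac1{D\ln^2D}\qquad(D\ge6).\tag{2}
$$

This is possible because the first term of $\tau$ contributes asymptotically $2\ln2/(D\ln^2D)$, and the second contributes at least $C_03^{-D}$.

Define
$$
W_j=\kappa\tau(D_j),\qquad \Lambda_j=jW_j,\qquad \lambda_j=W_j/j^5,\qquad \Gamma_j=\Lambda_{j-1}/(\lambda_js_j),
$$
$$
\varepsilon_j=\kappa^{1/4}3^{-j^{4/3}},\qquad \Theta_j=3^{2j^2+3j^{3/2}}.
$$

From here on, $A=o(B)$ means that $|A|/B$ can be made arbitrarily small, uniformly over levels and steps, by choosing the parameters in the stated order. Constants in $2^{O(j)}$ and in $O(\kappa^a)$ may depend on $j_0$. Other implied constants are absolute. For $j\ge j_0$, we have $W_j\asymp\kappa/(s_jN_j)$ and

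$$
8^j\le\frac{\Lambda_{j-1}}{\Lambda_j}\le\Gamma_j=2^{O(j)},\qquad 2^{O(j)}\varepsilon_{j-2}=o(1),\qquad 2^{O(j)}\Lambda_{j-1}=o(\varepsilon_j).\tag{3}
$$

### 3.2 The Distribution and the Base Class

The feature space consists of *control points* and the *load*. The load consists of the noisy set, the engine and the anchors. Outside the noisy set, all labels are $1$.

The control point $a$ has mass $1$. It is raised by $h^1$, $h^2$, $q_j$, $h^\infty$ and the $h_{j,k}$ with $k$ odd. The other listed classifiers lower it. A point *follows* another on $h$ if $h$ gives them the same sign, and *opposes* it otherwise. A pair of points is *idle* if its first member follows $a$ and its second opposes $a$.

**The noisy set** consists of two copies of $[0,1)$, with uniform total mass $\zeta\kappa$ and $\mathbf P(Y=1\mid X)=2/3$. The two copies of $x$ form a pair. Let $\chi_j(x)=-1$ if ternary digit number $j^2+1$ of $x$ is zero, and $\chi_j(x)=1$ otherwise. The *blocks* and *cells* of level $j$ are the ternary intervals of lengths $3^{-j^2}$ and $3^{-(j-1)^2-1}$, respectively.

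The opening classifiers equal $\chi_{j_0+1}$ on both copies. After that, pairs are idle, with one exception. Let $j>j_0$ and $M_j=3/s_j$. If $x$ is in the $i$th block and $\chi_j(x)\ne\chi_{j+1}(x)$, then the classifiers in rounds $i,\dots,i+M_j-1$ of level $j$ equal $\chi_{j+1}(x)$ on both copies of $x$.

Thus level $j$ nominally changes $3\chi_j$ to $3\chi_{j+1}$, and does so before round $2N_j$. The blocks moving in a round form its *window*. A round is *irregular* if its window is nonempty but does not consist of $M_j$ blocks of one cell.

**The engine** is $[5,\infty)$ with tail masses $\kappa\tau(x)$, from which we delete the intervals $|\theta-D_j/2|\le2\xi(D_j)$ for $j\ge j_0$. A scheduled classifier raises $\theta$ exactly when $\theta<D$, except that $h_{j,K_j}$ and the classifiers of irregular rounds raise the whole engine. The classifier $\bar h_j$ raises $\theta$ exactly when $\theta\le\Theta_j$. On $q_j,q_j'$ and $h^\infty$ the engine follows $a$.

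**The anchor** $Z_j$, for $j\ge j_0-1$, consists of $100$ pairs of points, each point of mass $\Lambda_j/200$. All three opening classifiers lower $Z_{j_0-1}$. For $j\ge j_0$, all of $Z_j$ opposes $a$ through $h_{j,1}$. Afterwards the pairs are idle, with the following exceptions whenever the classifiers named exist.

1. Pair $i$ is lowered during the $i$th stretch of $3^{-j}N_j$ rounds of level $j$.
2. All pairs are raised by $h_{j,K_j}$, $\bar h_j$ and $h_{j+1,0}$. The first $75$ are raised by $q_j$ and $q_j'$. The first $50$ are raised by $h_{j+1,-1}$, and the last $50$ by $h_{j+1,1}$.
3. Pair $i$ is raised in the rounds $(i+1)N_{j+1}<m\le(i+2)N_{j+1}$ of level $j+1$.

**The control points** include *guards*. Arrange the odd indices $k\in(0,K_j)$ in square arrays of side $P_j=\lceil\Gamma_j^4\rceil$, the last possibly incomplete. Create an odd guard for each nonempty row or column, and assign it the indices in that row or column. Create even guards from the even indices in the same way. Every index has two guards, and no other index has the same two.

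Let $p_j=\Gamma_j^2\Lambda_{j-1}$. With $f$ the nominal function at node $(j,-1)$, let
$$
\Phi_j=\int_{\rm load}y\,h_{j,-1}(x)\,w(yf(x))\,d\mu .
$$
Lemma 6 shows that $\Phi_j=(\frac12+o(1))\Lambda_{j-1}$. The control points of level $j\ge j_0$ are as follows.

| Point | Mass | Signs |
|---|---|---|
| $b_j$ | $2^{-j}$ | follows $a$ before $h_{j,0}$, opposes it from then on |
| $b_j'$ | $p_j$ | follows $b_{j-1}$ except on $h_{j,0}$ |
| even guard | $p_j$ | follows $b_{j-1}$ except on $h_{j,k},h_{j,k+1}$ for its indices $k$ |
| odd guard | $p_j$ | follows $a$ except on $h_{j,0}$ and on $h_{j,k},h_{j,k+1}$ for its indices $k$ |
| $c_j$ | $4\Phi_j/s_j$ | follows $a$ except on $h_{j,-1},h_{j,0},h_{j,2}$ |
| $d_j$ | $\Gamma_j^{-2}$ | follows $a$ except on $q_j,q_j'$ |
| $e_j$ | $2^{-j}$ | follows $a$ through $h_{j,1}$ and on $\bar h_j,q_j,q_j'$, opposes it otherwise |
| $a_j$ | $W_j$ | follows $a$ except on $\bar h_j$ |

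We also include $b_{j_0-1}$, reading $h_{j_0-1,0}$ as $h^3$. Level $j$ has $O(K_j/P_j+P_j)$ guards, of total mass $O(\kappa/\Gamma_j)+\kappa2^{O(j)}3^{-j^2}$. Hence $\mu$ is finite.

Three more control points serve to start the run. Let $m_0$ be the total mass of the load and $c_{j_0}$, and let $\beta=\kappa^{2/3}$. The point $v_1$ has mass $\beta$, and $v_2,v_3$ each have mass $\beta/2+10m_0$. Among these three points:

- $h^1$ lowers only $v_1$, and $h^2$ lowers only $v_2,v_3$.
- $h^3$ and $h_{j_0,-1}$ lower none.
- Each later scheduled classifier lowers one, in the cyclic order $v_2,v_3,v_1$.
- On $q_j,q_j',h^\infty$, the points $v_1,v_2$ follow $a$ and $v_3$ opposes it.

We split $c_{j_0}$ into two points with masses in the ratio $9:1$, and let the heavier one follow $v_2$ on $h^2$ and $h^3$.

Finally, let $T$ range over the following $104$ sets: the engine, $\{v_1\}$, the two parts $\{\chi_{j_0+1}=\pm1\}$ of the noisy set, and for each $i$ the union of the $i$th pairs of all anchors. Let $h_T^\pm$ equal $\pm1$ on $T$ and $h^\infty$ elsewhere, and list it with $h^\infty$. The class $\mathcal H$ consists of all the listed classifiers and their negatives.

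**Lemma 2** *The class $\mathcal H$ has finite VC-dimension, and its span contains a minimizer of $R$ over measurable functions.*

**Proof** The proof is given in Appendix A. ■

### 3.3 Estimates Along the Schedule

Divide the points with label $1$ outside the noisy set into finitely many *kinds*: the rows of the table, the $200$ positions in an anchor, the engine, and the individual points $a,v_1,v_2,v_3$. Order the engine by $\theta$ and the other kinds by level, breaking ties arbitrarily.

Let $\mathcal C_J$ contain the intervals of each kind. Let it also contain the subsets of the noisy set specified by an interval, a copy, a label, the value of one $h\in\mathcal H$, and the values of $\chi_j,\chi_{j+1}$ for one $j\le J$.

**Condition 1** ***Accuracy.*** $\displaystyle\sup_{A\in\mathcal C_J}|\mu_n(A)-\mu(A)|\le3^{-J^2-J^{3/2}}.$

Through Section 3.5 we assume this condition, with $J$ sufficiently large in terms of $j_0,\zeta,\kappa$, and we consider levels $j\le J$. In particular, a sum of $2^{O(j)}$ of these sampling errors is $o(\varepsilon_j\lambda_j)$.

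The *pull* of $h$ is the rate at which it decreases the loss on the load:
$$
\rho(h)=\int_{\rm load}y\,h(x)\,w(yf(x))\,d\mu_n .
$$

**Lemma 3** *Let $E(h)$ be the current loss on the control points raised by $h$. If $\rho(h)\le0$, the gain of $h$ is at most $E(h)$. If $h$ lowers a control point of height at most $z$, where $z\ge0$, and of empirical mass $p\ge\rho(h)>0$, the gain is at most*
$$
E(h)+\rho(h)z+\rho(h)^2/p .
$$

**Proof** By convexity, a step $\alpha$ decreases the loss on the load by at most $\rho(h)\alpha$. It increases the loss at the lowered point by at least $p\varphi(1+z-\alpha)$. The control points save at most $E(h)$. Maximize over $\alpha$. ■

**Lemma 4** *The first three iterations use $h^1,h^2,h^3$, with steps $1+O(\kappa^{1/3})$. After them, $a$ has positive depth $O(\kappa)$. The points $v_2,v_3$ and both parts of $c_{j_0}$ have heights within $O(\kappa^{2/3})$ of zero. The loss on all control points is $O(\kappa^{4/3})$.*

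**Proof** The proof is given in Appendix B. ■

Write $u$ for the height of $a$. Its nominal value at node $(j,k)$ is $0$ for even $k$, $s_j/2$ for $k=-1$, and $s_j$ otherwise. A state is *on schedule* if it arises from the opening in Lemma 4 by using the scheduled classifiers in order, with $u$ within $\varepsilon_i$ of its nominal value at each node reached in level $i$. We do not require exact line searches in this definition.

The *wall* at node $(j,k)$ is $a$ for even $k$, and $b_j$ for odd $k>0$. Points that have followed it so far count as part of the wall.

**Lemma 5** *Consider an on-schedule state at node $(j,k)$. If $k=-1$, only $c_j$ has negative height among the control points. If $k\ge0$, the control points outside the wall have total force $o(\lambda_j)$ and total loss $o(\lambda_js_j)$. If $0<k<K_j$, the guards of $k$, and also $b_j'$ when $k$ is odd, have heights within $2^{O(j)}\varepsilon_{j-1}$ of zero.*

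**Proof** For a point $x$, put $\sigma_t=h_t(x)h_t(a)$. Summation by parts gives

$$
f_t(x)-f_3(x)=\sigma_tu_t-\sigma_4u_3+\sum_{r=4}^{t-1}(\sigma_r-\sigma_{r+1})u_r.\tag{4}
$$

For a control point of level $i$, the sign $\sigma_r$ changes $2^{O(i)}$ times, and never before level $i-1$. Once the point has separated from $a$, its height is therefore within $2^{O(i)}\varepsilon_{i-1}=o(s_i)$ of nominal. Points of levels above $j$ still follow $a$ or $b_j$.

At $k=-1$, all nominal heights other than that of $c_j$ are at least $s_j/2$. For $k\ge0$, the nominal heights in level $j$ are:

- $s_j-u$ for $b_j$ and $b_j'$;
- $s_j+u$ for odd guards and $2s_j-u$ for even guards, except that a guard has height $0$ at its own indices;
- $2s_j-u$ for $e_j$ when $k\ge1$, and $2s_j+u$ for $c_j$ when $k\ge2$;
- $u$ in the remaining cases.

The same formulas hold in later levels, where $u\le s_j/2$. So the only tabulated points outside the wall that can have negative height are the two guards of $k$, the point $b_j'$, and $c_j$ at $k=0$. Their masses are $2^{O(j)}\lambda_j$, and (3) gives the claimed bounds.

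The point $v_2$ has nominal height zero at $(j_0,0)$, and $v_3$ at $(j_0,1)$. Since the opening, they have followed $a$ and $b_{j_0}$, respectively. By Lemma 4 and the definition of being on schedule, their depths could be as large as the wall's depth plus $O(\kappa^{2/3})$. *At these two nodes we use the force and loss bounds only when the wall has depth $O(\kappa)$, and the lemma is asserted only in that case.* Their force is then $O(\kappa^{4/3})$ and their loss is $O(\kappa^2)$. From $(j_0,2)$ on, all three $v_i$ have nominal height at least $\max\{1,D/3-O(1)\}$, which exceeds the accumulated error. ■

**Lemma 6** *Consider an on-schedule state at node $(j,k)$.*

*a. The engine and noisy set together contribute $O(W_{j-1})$ to the pull of any classifier, and $O(W_j)$ if $k\ge4N_j$. Every pull has absolute value at most $2\Lambda_{j-1}$.*

*b. If $k\ge2$, then $\rho(h_{j,k})\ge3\lambda_j$.*

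*c. If $k=-1$, then $\rho(h_{j,-1})=(1+o(\varepsilon_j))\Phi_j$, and $\Phi_j=(\frac12+o(1))\Lambda_{j-1}$.*

**Proof** We first compute with $\mu$.

*The engine.* For $D\ge6$,

$$
\big|f(\theta)-\big(D-2\min\{\theta,D\}\big)\big|\le2\xi(D)-1.\tag{5}
$$

Indeed, rounding the turning time costs at most $2$. In level $j_0$ the accumulated step errors are $o(1)$. In later levels, irregular rounds account for nominal distance at most $6$ per cell boundary, and these boundaries are at least $4^j$ apart in $D$. Irregular rounds, final steps of levels and step errors together therefore contribute $O(4^{-j}D)=o(\xi(D))$.

By (5), points with $\theta\ge D/2+\xi(D)$ have weight $1$, and points with $\theta\le D/2-\xi(D)$ have weight $0$. The total force of the engine is thus of order $\kappa\tau(D)$. By (2), its contribution to $\rho(h_{j,k})$ for $k\ge2$ is at least

$$
\frac{\kappa}{2D\ln^2D}.\tag{6}
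$$

Here we used that a deleted interval meeting $[D/2,D]$ has mass $O(\kappa/(D\ln^3D))$. Since $\ln D=O(j^2)$, the quantity (6) is at least a constant times $j\lambda_j$. In an irregular round, the contribution is at least a constant times $W_j$.

*The noisy set.* Put $r(z)=\frac23w(z)-\frac13w(-z)$. This function is monotone and Lipschitz. It equals $2/3$ for $z\le-1$ and $-1/3$ for $z\ge1$. The contribution of the noisy set to a pull is the integral of $h\,r(f)$.

By (4), $f$ is within $\sum_i2^{O(i)}\varepsilon_{i-1}=o(1)$ of nominal. Outside the window its nominal value is $3\chi_j\pm u$ or $3\chi_{j+1}\pm u$, so $r(f)$ depends only on the relevant digit. Idle pairs outside the window cancel, and $r(f)$ has mean zero on every block outside the window.

For $j\le j_0+1$, the whole mass $\zeta\kappa$ is $o(\lambda_j)$, so assume $j\ge j_0+2$. A scheduled classifier of level $i\ge j-1$ is idle outside an interval of length $M_i/N_i=O(1/D_i)$. Every other classifier is constant on each copy of each block of level $j$. The contribution to any pull is therefore $O(\zeta W_{j-1})$. Once $k\ge4N_j$, the same argument applies with blocks of level $j+1$ and gives $O(\zeta W_j)$.

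For the current classifier, only the window contributes. Its contribution is $O(\zeta W_j)$, which is negligible in an irregular round. Now consider a window of $M_j$ blocks in one cell. The errors in (4) from the opening and from levels at most $j-2$ sum to a constant $\delta$ on each copy of that cell. In every block, a fraction $2/9$ of the points move up and the same fraction move down. Up to $2^{O(j)}\varepsilon_{j-2}$, their respective values are
$$
\delta-3+x_i\quad\text{and}\quad\delta+3-x_i,\qquad x_i=x_0+2s_ji,\quad0\le i<M_j,
$$
where $0\le x_0\le2s_j$. These two progressions are translates of each other by at most one spacing. By monotonicity, the sums of $r$ over them differ by at most $1$. The window therefore contributes $O(\zeta\kappa/N_j)=O(\zeta s_jW_j)=o(\lambda_j)$.

*The anchors.* Anchors before $Z_{j-1}$ have weight zero by rule 3. Anchors after $Z_j$ have total mass $o(\lambda_j)$.

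While rule 1 acts on $Z_j$, we have $D=O(3^{-j}D_j)$, so its mass $\Lambda_j$ is negligible beside (6). Afterwards it has weight $1$, and its idle pairs cancel.

A pair of $Z_{j-1}$ has weight $1$ before rule 3 acts on it and weight $0$ afterwards. In between, it is raised and contributes nonnegatively. For $Z_{j_0-1}$, rule 2 leaves all nominal values at most $-1$, so the weight before rule 3 is $1-O(\kappa^{1/4})$. This discrepancy is negligible.

These estimates give (a) and (b) for $\mu$. At node $(j,-1)$, the deleted engine intervals ensure that all load weights equal their nominal values. Half of $Z_{j-1}$ is raised and half is idle. This gives (c) for $\mu$.

*Sampling error.* On the noisy set, the integrand defining a pull is constant on each of $O(M_j)$ sets from $\mathcal C_J$. On the engine, $w(f)$ is monotone and each classifier changes sign at most once. On each anchor kind, the integrand is constant on boundedly many intervals. Replacing $\mu$ by $\mu_n$ therefore changes a pull by $o(\varepsilon_j\lambda_j)$. ■

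### 3.4 The Algorithm Follows the Schedule

**Lemma 7** *Through level $J$, boosting stays on schedule unless it uses some $\bar h_j$ in place of $h_{j,K_j}$. At each scheduled node with $k\ge0$, the wall has depth between $0$ and $\omega_j=2^{j+4}\Lambda_{j-1}$.*

**Proof** We use induction. We first analyze the line search along each scheduled classifier, and then compare its gain with the others.

*Line searches.* At the start of level $j$, the depth of $a$ is $O(\Lambda_{j-1})$. For $j>j_0$ this follows because the preceding classifier ended with pull $O(\Lambda_{j-1})$. For $j=j_0$ we use Lemma 4 instead.

Along $h_{j,-1}$, the pull is balanced by the force of $c_j$. By Lemma 6(c) and the choice of its mass, the search ends at $u=s_j/2+o(\varepsilon_j)$. For the rest of the level, the heights of $a$ and $b_j$ have a constant sum $s_j+o(\varepsilon_j)$.

For $k\ge0$, consider the points of the search line at which the new wall has depth in $[0,\omega_j]$. By (3), these states are on schedule. They also meet the depth restriction in the proof of Lemma 5. The pull lies between $3\lambda_j$ and $2\Lambda_{j-1}$; for $k=0,1$ it is supplied by $Z_{j-1}$. The other control points contribute $o(\lambda_j)$. The force of the wall is $0$ at depth $0$ and at least $4\Lambda_{j-1}$ at depth $\omega_j$.

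The minimum therefore lies in this interval. By convexity, the gain is at least $\lambda_js_j$. At the new node, the total loss on control points is $o(\lambda_js_j)$.

*The choice at node $(j,k)$ for $0<k<K_j$.* The classifiers $\pm h_{j,k}$ have zero gain, since the last search was exact. The negative of $h_{j,k+1}$ lowers the wall. So does $-\bar h_j$ when $k=K_j-1$.

Consider any other classifier listed from $h_{j-1,0}$ on, apart from $h_{j,k+1}$ and, when $k=K_j-1$, $\bar h_j$. Since no other index has the same two guards, this classifier gives opposite signs to a guard of $k$ and to $a$ (for even $k$) or $b_j'$ (for odd $k$). Both it and its negative thus lower a point of height almost zero. By Lemmas 3 and 5, all these competitors have gain at most
$$
o(\lambda_js_j)+2^{O(j)}\Lambda_{j-1}\varepsilon_{j-1}+O(\Lambda_{j-1}\Gamma_j^{-2})=o(\lambda_js_j).
$$

A classifier listed before $h_{j-1,0}$ gives $a$ and $b_j$ the same sign. In one direction it lowers the wall. In the other it lowers all of $Z_{j-1}$ and $Z_j$, and then its pull is negative by Lemma 6(a). Indeed, $Z_{j-1}$ dominates the pull if $k\le4N_j$, and $Z_j$ dominates the engine and noisy set afterwards. Lemma 3 again bounds the gain by $o(\lambda_js_j)$.

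*The first three choices of a level.* Put $\Lambda=\Lambda_{j-1}$ and $\ell=s_j/2$. At the start of the level and at nodes $(j,-1)$ and $(j,0)$, pulls are determined by $Z_{j-1}$ up to $o(\Lambda)$. The control loss is $o(\Lambda\ell)$, except that $c_j$ has loss $(\frac14+o(1))\Lambda\ell$ at $(j,-1)$.

The table gives upper bounds from Lemma 3, in units of $\Lambda\ell$ and up to $o(1)$. The bold entries are attained by the line searches above.

| Classifier | Pull$/\Lambda$ | Point lowered | Start | $(j,-1)$ | $(j,0)$ |
|---|---|---|---|---|---|
| $h_{j,-1}$ | $1/2$ | $c_j$ | **1/4** | $0$ | $1/4$ |
| $h_{j,0}$ | $1$ | $a$ | $0$ | **5/4** | $0$ |
| $h_{j,1}$ | $1/2$ | a guard of $1$ | $0$ | $3/4$ | **1** |
| $q_{j-1}$, $q_{j-1}'$ | $3/4$ | $d_{j-1}$, $a$ | $0$ | $1$ | $0$ |
| others raising all of $Z_{j-1}$ | $1$ | $a$ and $c_j$ | $0$ | $1$ | $0$ |
| all remaining | $\le1/100$ | $a$ or $b_{j-1}$, if the pull is positive | $1/25$ | $7/25$ | $1/25$ |

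The zero in the first row holds because that classifier has just been used. The last row uses that $b_{j-1}$ has nominal heights $4\ell,3\ell,4\ell$ at the three moments.

When $j=j_0$, the fifth row has two exceptions, $-h^2$ and $-h^3$. They lower $a$ and $v_2$, respectively, and each raises at most $9/10$ of $c_{j_0}$. Their bounds are $0$, $1+9/40$ and $0$. In every column the scheduled classifier is strictly best. ■

### 3.5 Leaving the Schedule

Let $T_j$ be the part of the engine with $\theta>\Theta_j$. Its mass is of order $\kappa/\Theta_j$.

**Lemma 8** *At node $(j,K_j-1)$, boosting chooses $\bar h_j$ if $\mu_n(T_j)=0$, and $h_{j,K_j}$ if $\mu_n(T_j)\ge\mu(T_j)/2$. After a step along $\bar h_j$, the depth of $a$ is $O(\Lambda_j)$, and $e_j$ has positive height $O(2^j\Lambda_{j-1})$.*

**Proof** At node $(j,1)$, the wall balances a pull of about $\Lambda_{j-1}/2$, so its depth lies between $\Lambda_{j-1}/4$ and $\omega_j$. At $(j,K_j-1)$, its depth is $O(2^j\Lambda_j)=o(\Lambda_{j-1})$. By (4), the height of $e_j$ at that node exceeds the height of $a$ by twice the difference of these depths. Along either classifier the search ends with $a$ at positive depth $O(\Lambda_j)$. Hence $e_j$ keeps a positive height, of the stated size.

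Apart from $e_j$, the two classifiers differ only on $a_j$ and $T_j$. At either optimal step, $a_j$ favors $\bar h_j$ by a strictly positive amount $O(W_j\Lambda_j^2)$. The set $T_j$ favors $h_{j,K_j}$ by $(2+o(1))s_j\mu_n(T_j)$. Since $W_j\Lambda_j^2=o(s_j\kappa/\Theta_j)$, the claim follows. ■

**Lemma 9** *After using $\bar h_j$, boosting alternates between $q_j$ and $q_j'$ for at least $3^{2j^2}2^{-O(j)}$ iterations. During this time the sign of $f$ on the noisy set does not change.*

**Proof** Put $\Lambda=\Lambda_j$ and $\ell=\frac32\Gamma_j^2\Lambda$. By (3), $2^j\Lambda_{j-1}=o(\ell)$ and $\ell=o(s_j)$.

We have $q_j'=-q_j$ except on $75$ pairs of $Z_j$. So while only these two classifiers are used, $u$ determines all other values of $f$, and no errors accumulate. As long as $Z_j$ has weight $1$, it determines every pull up to $o(\Lambda)$. We show that the state alternates between two forms, measuring gains in units of $\Lambda\ell$ and up to $o(1)$.

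Suppose $u=O(\Lambda)$. The classifier $q_j$ has pull $3\Lambda/4$ and is stopped by $d_j$ at $u=(1+o(1))\ell$, with gain $3/8$. Every other classifier with positive pull lowers $a$ or $e_j$. To see this, note that apart from $q_j$ and $-q_j'$, a classifier raising both of them lowers all of $Z_j$, and that $-q_j'$ has negative pull. Lemma 3 gives gain $0$ for all competitors.

Suppose $u=(1+o(1))\ell$. Then $a$ and $e_j$ have height about $\ell$, and $d_j$ has loss $3/8$. The classifier $q_j'$ returns to $u=O(\Lambda)$ with gain $3/4+3/8=9/8$. A competitor that raises all of $Z_j$ lowers both $a$ and $d_j$, so it gains at most $1$. The classifier $q_j$ has just been used. Every other competitor has pull at most $\Lambda/2$ and gains at most $1/2+3/8$.

The points of $Z_j$ start at depth $(2+o(1))s_j3^{-j}N_j$, and each step is at most $2\ell$. Their weights therefore remain $1$ for at least $s_j3^{-j}N_j/(2\ell)\ge3^{2j^2}2^{-O(j)}$ iterations. Values on the noisy set stay within $2\ell$ of where they started. ■

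### 3.6 Inconsistency

**Proof of Theorem 1** Lemma 2 gives (a). The Bayes risk is one third of the probability of the noisy set, so it is positive.

In every state described by Lemmas 4, 7, 8 and 9, the function $f$ is negative on a fraction at least $1/3-o(1)\ge1/4$ of the noisy set. The conditional error there is $2/3$ rather than $1/3$. Hence $L(f)\ge\frac54L^\star$. This also holds for $f_0$.

For population boosting, Condition 1 holds for every $J$, and Lemma 8 always selects the scheduled classifier. This proves (c).

For (b), let $J=J(n)$ be the least integer with $\Theta_J/J^2\ge n$. Then $J\asymp\sqrt{\ln n}$ and $n\ge\Theta_{J-1}/J^2$. Almost surely, the following three statements hold for all large $n$.

1. *Condition 1 holds.* The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $\delta$ by $8S(n)e^{-n\delta^2/32}$, where $S$ is the growth function (Devroye et al., 1996, Theorem 12.5). For $\mathcal C_J$ it is at most $J$ times a polynomial in $n$. Take $\delta=n^{-1/2}\ln n$, which is $3^{-J^2-1.5J^{3/2}+O(J)}$, and apply the Borel–Cantelli lemma.

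2. *$\mu_n(T_j)\ge\mu(T_j)/2$ for all $j\le J-2$.* Each expected count is at least a constant times $n/\Theta_{J-2}\ge3^{3J}$. Chernoff's bound gives summable failure probabilities.

3. *$\mu_n(T_J)=0$.* The probability that one of the first $\Theta_J/J^2$ observations lies in $T_J$ is $O(J^{-2})$, which is summable in $J$.

By Lemmas 7 and 8, the algorithm stays on schedule until it uses $\bar h_{J-1}$ or $\bar h_J$. Lemma 9 then applies for at least
$$
3^{2(J-1)^2}2^{-O(J)}\ge n\,3^{-4J^{3/2}}\ge n\exp\!\big(-(\ln n)^{4/5}\big)
$$
further iterations. ■

## 4. Discussion

We showed that finite VC-dimension and a rich span do not make boosting with $n^{1-\varepsilon}$ iterations consistent for every smooth convex calibrated loss. The failure is algorithmic, since it also occurs with the population loss. In particular, convergence in Theorem 6 of Bartlett and Traskin (2007) does not survive replacing its curvature assumptions by a Lipschitz gradient.

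A flat region at positive margins alone cannot cause this failure on noisy data. The next proposition covers the modified quadratic loss $\max\{1-z,0\}^2$ and the logistic loss. We include it for comparison. Its proof combines the argument of Bickel et al. (2006) with Telgarsky's (2013) observation that noise supplies curvature.

**Proposition 10** *Let $\varphi$ be convex and nonincreasing, with a Lipschitz derivative, $\varphi'(0)<0$ and $\inf\varphi=0$. Assume that $\varphi''$ is bounded away from zero almost everywhere on each interval $[-M,0]$. Assume that $\mathcal H$ has finite VC-dimension, that the infimum of $R$ over its span is $R^\star$, and that $L^\star>0$. Then procedure (1), stopped at $t_n=\lfloor n^{1-\varepsilon}\rfloor$ with $\varepsilon\in(0,1)$, satisfies $L(f_{t_n})\to L^\star$ almost surely.*

**Proof** The proof is given in Appendix C. ■

Our example has limitations. Its base class is built for the purpose, and its Bayes risk is very small, so it says nothing about typical behavior with decision trees. It uses joint minimization over the classifier and the step, and it does not cover selection by the largest gradient. We do not know what happens beyond the range of iterations in Theorem 1(b). A characterization of the smooth losses for which (1) is consistent on noisy data also remains open.

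## Appendix A. Proof of Lemma 2

A minimizer of $R$ equals $1/3$ on the noisy set and $1$ elsewhere. It differs from $h^1$ by a linear combination of the indicators $\mathbf 1_T=(h_T^+-h_T^-)/2$, so it lies in the span.

For the VC-dimension, it suffices to treat each part of a finite partition separately. On each ordered kind from Section 3.3, every classifier changes sign a bounded number of times. Indeed, its signs are determined by thresholds in the level or in $\theta$, apart from boundedly many exceptional points. So the restriction to each kind has finite VC-dimension.

On either copy of the noisy set, all but finitely many restrictions are, up to sign, determined by a set
$$
I\cap\{\chi_j=-\sigma,\ \chi_{j+1}=\sigma\},\qquad \sigma\in\{-1,1\},
$$
where $I$ is an interval of length at most $l_j=M_j/N_j$.

Take $m\ge2$ points with diameter $\Delta$, and count the traces of these sets that contain both extreme points. Such a trace requires $l_j\ge\Delta$, and $I$ then contains all the points. If also $l_{j+2}\ge\Delta$, then $\Delta\le3^{-(j+1)^2-1}$. In that case the points lie in at most two adjacent intervals on which $\chi_j,\chi_{j+1}$ are constant, so the trace contains all of them.

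At most two other levels remain, and each gives at most two traces. If the points are shattered, then $2^{m-2}\le5$, so $m\le4$. ■

## Appendix B. Proof of Lemma 4

Here constants may depend on $j_0$. We have $m_0\asymp\kappa$ and $\beta=\kappa^{2/3}$. Sampling errors are negligible because $J$ is chosen after $\kappa$.

*First iteration.* At $f=0$, a classifier with error fraction $p<1/2$ has optimal step $1-2p$, and its gain decreases with $p$. The error mass of $h^1$ is at most $\beta+m_0$, and that of $h^2$ is at least $\beta+20m_0$. Every other classifier lowers $a$ or $b_{j_0-1}$. So $h^1$ is chosen, with $\alpha_1=1-O(\beta)<1$.

*Second iteration.* Apply Lemma 3, counting $v_1$ as part of the load. Every classifier lowering $a$ or $b_{j_0-1}$ gains $O(\beta^2)$, while $h^2$ gains $(\frac12+o(1))\beta$. So $h^2$ is chosen.

Put $x=\alpha_1-\alpha_2$. After the step, $f(v_1)=-x$ and $f(v_2)=f(v_3)=x$. Stationarity gives
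$$
\left|\frac{\beta(1+x)}2-\frac{(\beta+20m_0)(1-x)}2\right|\le(1+o(1))m_0 .
$$
Hence $8m_0\le\beta x\le12m_0$.

*Third iteration.* The control points, other than the $v_i$ and the heavier part of $c_{j_0}$, now have height
$$
\bar\alpha=\alpha_1+\alpha_2-1=1-x-O(\beta)\le1-x.
$$
A classifier that lowers some $v_i$ gains at most $(\frac18+o(1))\beta$. Only $h^3$ and $h_{j_0,-1}$ raise all three, and each gains $(\frac12+o(1))\beta$.

Compare these two at a step $0<\alpha\le\bar\alpha$, and write $\Lambda=\Lambda_{j_0-1}$. The heavier part of $c_{j_0}$ has mass $(1.8+o(1))\Lambda$. Since $\varphi(-\alpha)-\varphi(\alpha)=\alpha$, it favors $h^3$ by $(1.8+o(1))\Lambda\alpha$. The load favors $h_{j_0,-1}$ by $(1.5+o(1))\Lambda\alpha$. So $h^3$ is better by at least $\Lambda\alpha/5$.

At $\alpha=\bar\alpha$ the total force is $O(\kappa)$. Continuing pushes $a$ or $b_{j_0-1}$ below height zero and gains only $O(\kappa^2)$. Thus $h^3$ is chosen.

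Along $h^3$ at $\bar\alpha$, the point $v_1$ has depth at least $2x$. Its force is at least $8m_0$, which exceeds that of the load. Therefore $0<\alpha_3-\bar\alpha=O(\kappa)$. Finally, $v_1$ has depth $O(\kappa^{1/3})$, while $v_2$, $v_3$ and the heavier part of $c_{j_0}$ have heights within $O(\beta)$ of zero. The stated bounds follow. ■

## Appendix C. Proof of Proposition 10

We use Lemmas 3 and 4 of Bartlett and Traskin (2007). The first says that combinations of $t$ members of a fixed VC class have pseudo-dimension $O(t\ln t)$. The second implies that, almost surely, $R_n-R\to0$ uniformly over $t_n$-term combinations clipped to a fixed interval $[-A,A]$.

By the first fact, almost surely for all large $n$, every $t_n$-term combination has $Y_if(X_i)\le0$ on a fraction at least $L^\star/2$ of the sample. Choose $M$ with $\varphi(0)/\varphi(-M)\le L^\star/4$. If $R_n(f)\le\varphi(0)$, then a fraction at least $L^\star/4$ of the margins lie in $[-M,0]$.

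Along each segment traversed by the algorithm, the second derivative of $R_n$ is therefore almost everywhere at least a constant $b>0$. The decrease $\Delta_t=R_n(f_{t-1})-R_n(f_t)$ is at least $b\alpha_t^2/2$. By the Cauchy–Schwarz inequality, $\sum_{r\le t}\alpha_r\le C\sqrt t$.

Fix $\delta>0$ and a finite combination $\bar f$ whose coefficients have absolute sum $B$. Suppose that $R_n(f_{t_n})\ge R_n(\bar f)+\delta$. By convexity, at each iteration $t\le t_n$ some base classifier has descent rate at least $\delta/(B+C\sqrt t)$. Since $\varphi'$ is Lipschitz,
$$
\Delta_t\ge \frac{c\,\delta^2}{(B+C\sqrt t)^2}.
$$
For large $n$, this contradicts $\sum_t\Delta_t\le\varphi(0)$.

Clipping $f_{t_n}$ to $[-A,A]$ preserves its sign and increases its empirical loss by at most $\varphi(A)$. The expected loss of the clipped function thus has limit superior at most $R(\bar f)+\delta+\varphi(A)$, which can be made arbitrarily close to $R^\star$. For a convex loss with $\varphi'(0)<0$, excess risk tends to zero with excess expected loss (Bartlett et al., 2006). ■
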